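# CUSPS, ODD CUMULANTS AND SHARP DECAY IN BINARY TREES WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

> In a binary tree model with hidden variables, the three-way interaction is largest at a cusp of the feasible region, where all the variables coincide. We prove that the same holds for the joint cumulant of every order $n$ on every tree, and that the maximum is attained nowhere else. When $n$ is odd the common variable is a biased coin. For all large $n$ the cusp also gives the best constant in an inequality bounding the cumulant by the product of the regression coefficients along the edges. Finally, for all large odd $n$ the biased coin is extremal among all binary distributions. This solves the odd case of a problem of Bruno, Rota and Torney, apart from finitely many orders.

*AMS subject classifications.* Primary 62H22, 60E15; secondary 62R01, 82B20.

*Key words and phrases.* Hidden variables, general Markov model, joint cumulants, inequality constraints, tree decay.

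**1. Introduction.** A tree with hidden nodes restricts the distribution of its observed nodes through inequalities as well as equations. An inequality is most convenient as a check on data when it does not depend on the shape of the tree. Settimi and Smith (2000, Section 4.1) found one of this kind. If three variables with values $\pm1$ are independent given a binary hidden variable, their third central moment is at most $4/(3\sqrt3)$ in modulus, whereas an unrestricted distribution can reach 1. They observed that the bound is attained at a cusp, where the three variables equal the hidden one.

The same authors computed interactions of orders four and five, using expansions, their (4.2) and (4.9), which define joint cumulants. In this paper we ask whether the cusp remains extremal for a cumulant of any order on a tree of any shape. We also ask how fast the cumulant must fall as the edges weaken, and whether the bound still separates trees from other distributions.

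The feasible region of a given tree has since been described completely [Zwiernik and Smith (2011), Allman, Rhodes and Taylor (2014)], but these descriptions do not display the range of a cumulant. With one hidden node the cumulant factorizes and the first two questions are easy [see, e.g., Sturmfels and Zwiernik (2013), (18)]. With several hidden nodes it does not factorize, unlike the tree cumulants of Zwiernik and Smith (2012).

If all nodes have mean zero, the model is, up to signs, a ferromagnet without external field. Its even cumulants then increase in modulus with the couplings [Camia, Jiang and Newman (2023), extending Shlosman (1986)] and its odd cumulants vanish. Odd orders therefore require nonzero means, and we shall see that monotonicity then fails.

Bounds on cumulants by products along a tree have a long history [Duneau, Iagolnitzer and Souillard (1973), Saulis and Statulevičius (1991), Féray (2018)]. To our knowledge the best constant has not been determined for the present models. Without any model, maximizing the joint cumulant of binary variables is a problem of Bruno, Rota and Torney (1999), taken up by Sturmfels and Zwiernik (2013, Section 7). The conjecture discussed there concerns even orders and a fair coin. General moment bounds [Zhang (2025)] lose an exponential factor in this setting.

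Section 2 describes the cusp and gives a preliminary estimate. The cusp attains this estimate at even orders, as the conjecture predicts, but not at odd orders, which are our main concern. In Section 3 we find the range of the cumulant on trees at every order, and the best decay constant at large orders. Section 4 treats unrestricted distributions and Section 5 draws the consequences for diagnostics. The longer proofs are in the Appendix.

**2. Cumulants of binary variables.**

2.1. *The cusp.* Binary variables take the values $\pm1$. For a binary vector $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, put $Z(z)=\mathbb E e^{z\cdot\mathbf X}$. For $T\subseteq[n]=\{1,\dots,n\}$ write $X_T=\prod_{i\in T}X_i$, and let $\partial_T$ denote $\prod_{i\in T}\partial/\partial z_i$ evaluated at $z=0$. The joint cumulant is
$$\kappa(\mathbf X)=\partial_{[n]}\log Z.$$
It changes sign with any one variable, and it vanishes if the variables split into two independent groups.

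We call $\mathbf X$ a *cusp* if, for one binary variable $H$, each $X_i$ equals $H$ almost surely or $-H$ almost surely. Then $\kappa(\mathbf X)=\pm\kappa_n(m)$, where $m=\mathbb EH$,
$$\kappa_2(m)=1-m^2,\qquad \kappa_{n+1}(m)=(1-m^2)\kappa_n'(m).$$
For instance $\kappa_5(m)=8m(1-m^2)(2-3m^2)$. Our two extremal constants are
$$M_n=\max_{|m|\le1}|\kappa_n(m)|,\qquad L_n=\sup_{|m|<1}\frac{|\kappa_n(m)|}{1-m^2}.$$

Define the Euler numbers by $\sum E_nt^n/n!=\sec t+\tan t$, and put $N_n=2(n-1)!\,(2/\pi)^n$. It is classical [see, e.g., Stanley (2010)] that
$$E_{n-1}=N_n\sum_{j\ge0}(-1)^{jn}(2j+1)^{-n}.\tag{2.1}$$
Thus $E_{n-1}\sim N_n$. For odd $n$ we have $E_{n-1}\le N_n$, and along even $n$ the ratio $E_{n-1}/N_n$ decreases to 1. Since $\pi^4/96<1.015$, we have $E_{n-1}\le1.015N_n$ for all $n\ge3$.

LEMMA 2.1. (i) *For even $n$, $M_n=E_{n-1}$.*

(ii) *For odd $n$,*
$$0\le \frac{M_n}{N_n}-\cos^{n+1}\frac{\pi}{2n+2}=O(3^{-n}).$$

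(iii) *As $n\to\infty$, $M_n\sim L_n\sim N_n$.*

For the proof, see the Appendix. Table 1 gives the first values.

TABLE 1. *Constants attached to the cusp*

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $M_n$ | 0.770 | 2 | 4.086 | 16 | 52.27 | 272 |
| mean attaining $M_n$ | ±0.577 | 0 | ±0.398 | 0 | ±0.303 | 0 |
| $E_{n-1}$ | 1 | 2 | 5 | 16 | 61 | 272 |
| $L_n$ | 2 | 4 | 8 | 16 | 58.08 | 272 |

2.2. *A preliminary estimate.* Let $\|\cdot\|$ be the $L^2$ norm and define $\sigma f=f-2\mathbb Ef$. Both $\sigma$ and multiplication by $X_B$ are isometries whose square is the identity. Operators act on everything to their right. Write $\tanh(t/2)=\sum t_b\,t^b/b!$, so that $t_1=1/2$, $t_3=-1/4$ and $\sum|t_b|\,t^b/b!=\tan(t/2)$.

LEMMA 2.2. *For any binary vector there are functions $V_T$ of $(X_i)_{i\in T}$, with $V_\varnothing=-1$, having the following properties.*

(i) *$\partial_T(1/Z)=-E_{|T|}\,\mathbb EV_T$. If $T\ne\varnothing$ and $f$ is any bounded random variable, then $\kappa(f,(X_i)_{i\in T})=E_{|T|}\operatorname{Cov}(f,V_T)$.*

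(ii) *For $T\neq\varnothing$,*
$$V_T=\sum_{\varnothing\ne B\subseteq T}p_T(B)\operatorname{sgn}(t_{|B|})\,X_B\,\sigma V_{T\setminus B},\tag{2.2}$$
*where $p_T$ is a probability distribution and $p_T(B)=|t_{|B|}|E_{|T|-|B|}/E_{|T|}$ for $B\ne T$.*

(iii) *$\|V_T\|\le1$, and consequently*
$$|\kappa(\mathbf X)|\le E_{n-1}.\tag{2.3}$$

PROOF. Let $U=(e^{z\cdot\mathbf X}-1)/Z$ and put $V_T=\partial_TU/E_{|T|}$ for $T\ne\varnothing$. We have $\mathbb EU=1-1/Z$ and $e^{z\cdot\mathbf X}/Z=1+U-\mathbb EU$. Since $\kappa(f,(X_i)_{i\in T})=\partial_T\mathbb E(fe^{z\cdot\mathbf X}/Z)$, this gives (i).

Next, $2+\sigma U=(e^{z\cdot\mathbf X}+1)/Z$, so
$$U=\tanh(z\cdot\mathbf X/2)\,(2+\sigma U).$$
Applying $\partial_T$ yields (2.2), with $p_T(T)=2|t_{|T|}|/E_{|T|}$. The weights sum to 1 because $u=\sec t+\tan t-1$ satisfies $u=\tan(t/2)(2+u)$. Part (iii) follows by induction on $|T|$ and the Cauchy–Schwarz inequality. □

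This majorization is an operator analogue of the theorem of Niven and de Bruijn that the alternating permutations form a largest descent class [see Stanley (2010)].

**3. Extremal cumulants on directed trees.**

3.1. *Labelled tree models.* It is convenient to let several manifest variables sit at one node.

DEFINITION 3.1. A *tree model of order $n$* consists of binary variables $Y_v$ whose distribution factorizes over a finite directed tree, together with an assignment of the labels $1,\dots,n$ to nodes. Every node with at most one neighbor must carry a label. We set $X_i=Y_v$ when $v$ carries the label $i$. Unlabelled nodes are hidden, and zero probabilities are allowed.

Any $n$ manifest variables of a binary tree give such a model, on the subtree that they span. The root $\rho$ may be moved to any node without changing the distribution. For an edge $e$ from $u$ to $v$ let
$$\eta_e=P(Y_v=1\mid Y_u=1)-P(Y_v=1\mid Y_u=-1)$$
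be the regression coefficient, and define the *weight* of the model by
$$w=\operatorname{Var}(Y_\rho)\prod_e\eta_e.$$
Since $\operatorname{Var}(Y_u)\eta_e=\operatorname{Cov}(Y_u,Y_v)$, the weight does not depend on the root. If $w=0$, then either the tree is a single constant node or some edge separates two independent groups of labels. In both cases $\kappa(\mathbf X)=0$.

3.2. *Variation of a terminal edge.* A tree with more than one node has at least two nodes with exactly one neighbor. One of them, $H$, carries $a$ labels with $1\le a\le n/2$. Root the tree at its neighbor $K$, and let $\mathbf R$ be the vector of the other $n-a$ manifest variables. Put
$$m=\mathbb EK,\qquad \alpha=P(H=-1\mid K=1),\qquad \beta=P(H=1\mid K=-1).$$
Changing the sign of $H$ if necessary, we assume that $\eta=1-\alpha-\beta\ge0$.

We hold the transition probabilities on all other edges fixed, and let $\theta=(m,\alpha,\beta)$ range over the prism
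$$\Delta=\{|m|\le1,\ \alpha\ge0,\ \beta\ge0,\ \alpha+\beta\le1\}.$$
Call $\theta$ *collapsed* if $\alpha=\beta=0$. At such a point $H=K$, and we have a model with one node fewer. Define the polynomials
$$c(\theta)=\operatorname{Cov}(K,H)=(1-m^2)\eta,\qquad f_k(\theta)=\kappa(\underbrace{H,\dots,H}_{k},\mathbf R),\quad k\ge1.$$
Thus $\kappa(\mathbf X)=f_a(\theta)$.

EXAMPLE (Noise can increase a cumulant). Place three labels at $K$ and two at $H$. Direct differentiation gives
$$\kappa(\mathbf X)=\eta^2\kappa_5(m)-2\eta(\beta-\alpha)\kappa_4(m).$$
For $m=0$ this vanishes at the collapsed point, and it equals 1 at $\alpha=0$, $\beta=1/2$.

So we cannot simply strengthen the edges one at a time. We shall show instead that the cumulant cannot be both stationary and large at a point which is not collapsed.

LEMMA 3.1. *Fix $\theta\in\Delta$.*

(i) *There are a smooth function $F$ on $\mathbb R$ and points $\theta_s\in\Delta$, with $\theta_0=\theta$, such that $F^{(k)}(s)=f_k(\theta_s)$ for all $k\ge1$, and $c(\theta_s)\le e^{2|s|}c(\theta)$.*

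(ii) *For $\varepsilon=\pm1$, consider the straight path from $\theta$ obtained by resetting $H$ to $\varepsilon$ with probability $t$. The derivatives along it at $t=0$ are*
$$\dot c=-c,\qquad \dot f_a=-\sum_{j=0}^{a-1}\binom a{j+1}(2\varepsilon)^jf_{a-j}.\tag{3.1}$$
*If $\theta$ is not collapsed, one of the two paths stays in $\Delta$ for small $t$ of either sign.*

PROOF. Let $G(s,z)=\mathbb Ee^{sH+z\cdot\mathbf R}$. Define $F(s)$ by differentiating $\log G$ once in each coordinate of $z$, at $z=0$. Then $F^{(k)}(s)$ is the cumulant $f_k$ under the law tilted by $e^{sH}$. Tilting preserves the Markov property, the other transition probabilities and the condition $\eta\ge0$. The determinant of the joint table of $(K,H)$ is $c/4$, and tilting multiplies it by $(\mathbb Ee^{sH})^{-2}\le e^{2|s|}$. This proves (i).

For (ii), resetting turns $G$ into $(1-t)G+te^{\varepsilon s}G(0,z)$. For both values of $H$,
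$$e^{\varepsilon s}-e^{sH}=\frac{e^{2\varepsilon s}-1}{2\varepsilon}\,(\varepsilon-H)e^{sH}.$$
Hence the derivative of $\log G$ along the path is $(2\varepsilon)^{-1}(e^{2\varepsilon s}-1)(\varepsilon-\partial_s\log G)$, and so
$$\dot F(s)=-\frac{e^{2\varepsilon s}-1}{2\varepsilon}F'(s).$$
Differentiating $a$ times at $s=0$ gives $\dot f_a$.

For $\varepsilon=1$ the path is $(m,(1-t)\alpha,\beta+t(1-\beta))$, along which $\eta$ becomes $(1-t)\eta$. It extends to small negative $t$ when $\beta>0$. The case $\varepsilon=-1$, $\alpha>0$ is symmetric. □

3.3. *Results on the range and decay of cumulants.* Our first theorem holds at every order.

THEOREM 3.2. *Every tree model of order $n\ge2$ satisfies*
$$|\kappa(\mathbf X)|\le M_n.$$
*Equality holds if and only if $\mathbf X$ is a cusp whose mean maximizes $|\kappa_n|$.*

For the proof, see the Appendix.

The next theorem takes the strengths of the edges into account. Its constants depend neither on the shape of the tree nor on the number of hidden nodes.

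THEOREM 3.3. *There is an absolute constant $C$ such that every tree model of order $n\ge2$ satisfies*
$$|\kappa(\mathbf X)|\le C\,(n-1)!\,(2/\pi)^n\,|w|.$$
*For $n\le5$ and for all sufficiently large $n$, every tree model of order $n$ satisfies*
$$|\kappa(\mathbf X)|\le L_n\operatorname{Var}(Y_\rho)\prod_e|\eta_e|,\tag{3.2}$$
*and the constant $L_n$ cannot be reduced.*

For the proof, see the Appendix.

**4. A result for unrestricted margins.** If $X_1,X_2$ are independent fair signs and $X_3=X_1X_2$, then $\kappa(\mathbf X)=1>M_3$. So Theorem 3.2 needs the tree when $n=3$. At every odd order there is a gap between $M_n$ and the estimate (2.3), and by Lemma 2.1 its relative size is asymptotic to $\pi^2/(8n)$. One might expect constructions like the one above to enter this gap. At high orders no distribution does.

THEOREM 4.1. *There is $n_0$ such that, for every odd $n\ge n_0$, every distribution on $\{-1,1\}^n$ satisfies $|\kappa(\mathbf X)|\le M_n$, with equality only at a cusp.*

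For the proof, see the Appendix.

REMARK. The inequality extends to variables with values in $[-1,1]$. Replace them by conditionally independent signs having those conditional means. This preserves every moment $\mathbb EX_T$, and hence the cumulant.

**5. Consequences for diagnostics.** By Theorem 3.2, a cumulant exceeding $M_n$ in modulus rules out all binary trees at once. At order three this is a real test. By (2.3) and Theorem 4.1, however, there are only finitely many orders at which any distribution can fail it. At high orders the information about the tree lies in the decay, which has an observable form.

COROLLARY 5.1. *For $n\le5$ and for all sufficiently large $n$, any $n$ manifest variables of a binary tree satisfy*
$$|\kappa(\mathbf X)|\le L_n\min_{i\ne j}|\operatorname{Cov}(X_i,X_j)|.\tag{5.1}$$
*The constant is best possible.*

PROOF. Root the tree at $X_i$. Then $\operatorname{Cov}(X_i,X_j)$ is $\operatorname{Var}(X_i)$ times the product of the $\eta_e$ on the path to $X_j$, so its modulus is at least $|w|$. Now apply (3.2). Cusps show that $L_n$ cannot be reduced. □

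For $n=3$, (5.1) also follows from the inequalities (4.5) of Settimi and Smith (2000). It is a real restriction at every order $n\ge3$, since the uniform distribution on $\{x:x_1\cdots x_n=1\}$ has cumulant 1 and zero covariances.

**6. Discussion.** Theorem 3.2 is complete, but (3.2) and Theorem 4.1 leave finitely many orders open, and we have not computed the thresholds. We expect (3.2) to hold for all $n$ and Theorem 4.1 to hold for all odd $n\ge5$. If the latter is true, the bound $4/(3\sqrt3)$ is the only one of its family that detects a tree.

## APPENDIX

**A. Proofs.**

PROOF OF LEMMA 2.1. The partial fraction expansion of $\tanh$ gives
$$\kappa_n(\tanh h)=\tanh^{(n-1)}(h)=(-1)^{n-1}(n-1)!\sum_{j\in\mathbb Z}\big(h-\mathrm i(j+\tfrac12)\pi\big)^{-n}.$$
For even $n$ the modulus is at most $E_{n-1}$ by (2.1), with equality at $h=0$. This is (i).

For odd $n$ put $\phi_j=\arctan\{h/((j+\frac12)\pi)\}$, $j\ge0$. Pairing conjugate terms gives
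$$\kappa_n(\tanh h)=\pm N_n\sum_{j\ge0}(2j+1)^{-n}\cos^n\phi_j\,\sin n\phi_j .$$
On $(-\pi/2,\pi/2)$ the critical points of $\cos^n\phi\sin n\phi$ satisfy $\cos(n+1)\phi=0$, and the modulus there is $\cos^{n+1}\phi$. So the first term has its largest modulus at $\phi_0=\pi/(2n+2)$. At that point all terms are nonnegative, because $0<\phi_j\le\phi_0$. The terms with $j\ge1$ always sum to $O(3^{-n})$. This proves (ii), and hence $M_n\sim N_n$.

Finally, $\kappa_n(m)/(1-m^2)$ is the derivative of order $n-2$ of $(\cosh z+m\sinh z)^{-2}$ at 0. Fix $0<m_0<1$. For $m_0\le|m|\le1$, the function $\cosh z+m\sinh z$ has no zero with $|z|^2<\pi^2/4+m_0^2$. By compactness and Cauchy's estimate on a circle of radius slightly above $\pi/2$, the derivative is $o(N_n)$ uniformly in these $m$. For $|m|\le m_0$ its modulus is at most $M_n/(1-m_0^2)$. Since $L_n\ge M_n$ and $m_0$ is arbitrary, (iii) follows. □

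The next two proofs use Taylor's formula as in the Landau–Kolmogorov inequalities between the derivatives of a bounded function.

PROOF OF THEOREM 3.2. In the setting of Section 3.2, let $Q=\max_\Delta|f_a|$. We claim that *if $Q\ge M_n$, then every point at which $|f_a|=Q$ is collapsed.*

The theorem follows from the claim by induction on the number of nodes. A model with one node is a cusp. If a larger model has $|\kappa(\mathbf X)|\ge M_n$, then by the claim $Q$ is attained by a model with fewer nodes, so $Q\le M_n$. Hence $|\kappa(\mathbf X)|=Q=M_n$. The original point is then itself collapsed, and the inductive hypothesis applies to it.

To prove the claim, suppose that $|f_a(\theta)|=Q\ge M_n$ and that $\theta$ is not collapsed. By Lemma 3.1(ii), $\dot f_a=0$ for one choice of $\varepsilon$. For $a=1$ this says that $f_1(\theta)=0$, which is impossible. So $a\ge2$ and $n\ge4$, and (3.1) gives, at $\theta$,
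$$1\le(a-1)\frac{|f_{a-1}|}{Q}+\sum_{j=2}^{a-1}\frac{2^j(a-1)\cdots(a-j)}{(j+1)!}\,\frac{|f_{a-j}|}{Q}.\tag{A.1}$$

Put
$$r=\frac{2(\lfloor n/2\rfloor-1)}{n-1},\qquad \delta=\frac{N_{n-1}}{N_n}=\frac{\pi}{2(n-1)}.$$
Then $\frac12\le r<1$, and $(a-i)/(n-i)\le r/2$ for $1\le i<a$. We shall use
$$M_n\ge rN_n,\qquad M_n\ge r^3\delta^2E_{n+1}.\tag{A.2}$$
To check these, note that $N_n/N_{n+2}=\delta^2(n-1)^2/\{n(n+1)\}$.

For odd $n$, Lemma 2.1 gives $M_n/N_n\ge1-\pi^2/\{8(n+1)\}\ge r$. Also $E_{n+1}\le N_{n+2}$ and $(n-1)^2/\{n(n+1)\}\ge r^2$.

For even $n$, (2.1) gives $M_n\ge N_n$ and $M_n/E_{n+1}\ge N_n/N_{n+2}$. Also $(n-1)/n\ge r$ and $(n-1)/(n+1)\ge r^2$. So (A.2) holds in both cases.

Since $f_{a-j}$ is a cumulant of order $n-j\ge3$, (2.3) gives $|f_{a-j}|\le1.015N_{n-j}$. The sum over $j\ge2$ in (A.1) is therefore at most
$$\frac{1.015}{r}\sum_{j\ge2}\frac{(\pi r/2)^j}{(j+1)!}\le1.015\,r\sum_{j\ge2}\frac{(\pi/2)^j}{(j+1)!}\le0.651\,r,$$
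the last series being $0.6404\ldots$.

The first term of (A.1) needs more care. Take $F$ from Lemma 3.1(i). The function $|F^{(a)}|$ is largest at 0, so $F^{(a+1)}(0)=0$. By (2.3), $|F^{(a-1)}|\le E_{n-2}$ and $|F^{(a+2)}|\le E_{n+1}$ on the whole line. Expand $F^{(a-1)}(\pm h)$ about 0, choosing the sign so that the constant and linear terms agree in sign. This gives
$$|f_{a-1}|+Qh\le E_{n-2}+E_{n+1}h^3/6\qquad\text{for all }h>0.$$
Choose $h=(2Q/E_{n+1})^{1/2}$, which is at least $\sqrt2\,r^{3/2}\delta$ by (A.2). Then $|f_{a-1}|\le E_{n-2}-\frac23Qh$. Since $E_{n-2}/Q\le1.015\,\delta/r$ and $(a-1)\delta\le\pi r/4$,
$$(a-1)\frac{|f_{a-1}|}Q\le\frac\pi4\Big(1.015-\frac{2\sqrt2}3r^{5/2}\Big)\le0.798-0.74\,r^{5/2}.$$

Thus (A.1) implies
$$1\le0.798+0.651\,r-0.74\,r^{5/2}.$$
The right side is less than $0.993$ at $r=\frac12$, and its derivative $0.651-1.85\,r^{3/2}$ is negative for $r\ge\frac12$. This contradiction proves the claim. □

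PROOF OF THEOREM 3.3. Let $D_n$ be the supremum of $|\kappa(\mathbf X)/w|$ over tree models of order $n$ with $w\ne0$. Models with one node show that $D_n\ge L_n$.

*Reduction to stationary points.* Take a model with $w\neq0$ and more than one node. In the setting of Section 3.2 we have $w=c(\theta)w'$, where $w'\neq0$ is the product of the coefficients on the other edges. On the faces $m=\pm1$ and $\eta=0$ of $\Delta$, the variable $H$ is independent of $\mathbf R$, so $f_k$ vanishes. Hence
$$q_k=f_k/(cw')$$
is a polynomial. By continuity, $|q_{a-j}|\le D_{n-j}$ on all of $\Delta$ for $1\le j<a$. Put $Q=\max_\Delta|q_a|$, which is at least $|\kappa(\mathbf X)/w|$.

If $Q$ is attained at a collapsed point, it is a limit of ratios $|\kappa/w|$ for models with fewer nodes. This is always the case when $a=1$. Indeed, Lemma 2.2(i) gives $f_1=\eta\,\kappa(K,\mathbf R)$, so $q_1$ depends only on $m$.

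Otherwise $a\ge2$, and $\dot q_a=0$ at a maximizer for some $\varepsilon$. Dividing the polynomial identity (3.1) by $cw'$ and using $\dot c=-c$, we find that at this point
$$(a-1)q_a+\sum_{j=1}^{a-1}\binom a{j+1}(2\varepsilon)^jq_{a-j}=0.\tag{A.3}$$
Call this the stationary case. By induction on the number of nodes, if $Q\le B$ in every stationary case of order $n$, then $D_n\le\max(L_n,B)$.

In particular, (A.3) shows by induction on $n$ that every $D_n$ is finite. For $n\le3$ there is no stationary case, so $D_n=L_n$. For $n=4,5$ we have $a=2$, and (A.3) gives $Q\le2D_{n-1}$. As $L_3,L_4,L_5$ are $2,4,8$, it follows that $D_n=L_n$ for $n\le5$.

*The stationary case for large $n$.* All error terms below are uniform in $a$ and in the model. At the maximizer put
$$y_j=\frac{\varepsilon^jq_{a-j}}{N_{n-j}},\qquad y=|y_0|=\frac Q{N_n},\qquad d=\max_{n/2<k<n}\frac{D_k}{N_k}.$$
Then $|y_j|\le d$ for $1\le j<a$, and (A.3) reads $y_0+\sum_j\gamma_jy_j=0$. Here $\gamma_j=0$ for $j\ge a$, and otherwise
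$$\gamma_j=\frac{\pi^j}{(j+1)!}\,\frac a{n-1}\prod_{i=2}^j\frac{a-i}{n-i}.$$
We have $\gamma_1\ge\gamma_2\ge2\gamma_3$. With $x=\pi a/n\le\pi/2$, we also have $\gamma_j\le\frac n{n-1}x^j/(j+1)!$ for all $j$, and $\gamma_j=x^j/(j+1)!+o(1)$ for fixed $j$.

At any point of $\Delta$ with $c\ne0$, Lemma 3.1(i) gives
$$|F^{(k)}(s)/(cw')|\le e^{2|s|}\max_\Delta|q_k|.$$
Taylor's formula therefore yields, for $a\ge3$ and $a\ge4$ respectively,
$$|q_{a-2}+sq_{a-1}|\le e^{2|s|}\big(D_{n-2}+\tfrac12s^2Q\big),$$
$$|q_{a-3}+sq_{a-2}+\tfrac12s^2q_{a-1}|\le e^{2|s|}\big(D_{n-3}+\tfrac16|s|^3Q\big).$$
By continuity these hold throughout $\Delta$. Take $s=\varepsilon\pi/(2n)$ in the first and $s=\varepsilon\pi/n$ in the second. Since $N_{k+1}/N_k=2k/\pi$, we get
$$|y_2+y_1|\le(1+o(1))\big(d+\tfrac12y\big),\qquad|y_3+2y_2+2y_1|\le(1+o(1))\big(d+\tfrac43y\big).$$

Now write, omitting terms whose coefficient is zero,
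$$\gamma_1y_1+\gamma_2y_2+\gamma_3y_3=\gamma_3(y_3+2y_2+2y_1)+(\gamma_2-2\gamma_3)(y_2+y_1)+(\gamma_1-\gamma_2)y_1 .$$
The three coefficients on the right are nonnegative, so
$$y\le(1+o(1))\Big[\Big(\gamma_1-\gamma_3+\sum_{j\ge4}\gamma_j\Big)d+\Big(\frac{\gamma_2}2+\frac{\gamma_3}3\Big)y\Big].$$
Up to $o(1)$, the coefficients of $d$ and $y$ are
$$\frac x2-\frac{x^3}{24}+\sum_{j\ge4}\frac{x^j}{(j+1)!}\qquad\text{and}\qquad\frac{x^2}{12}+\frac{x^3}{72}.$$
Both increase on $[0,\pi/2]$, and at $\pi/2$ they equal $0.691\ldots$ and $0.2594\ldots$. So for large $n$ we have $y\le0.70\,d+0.26\,y$, and hence $y\le0.95\,d$.

*Conclusion.* For all large $n$ we have shown that
$$\frac{D_n}{N_n}\le\max\Big(\frac{L_n}{N_n},\ 0.95\max_{n/2<k<n}\frac{D_k}{N_k}\Big).$$
Since $L_n/N_n\to1$, the sequence $D_n/N_n$ is bounded, which is the first assertion. Its upper limit $\ell$ satisfies $\ell\le\max(1,0.95\ell)$, so $\ell\le1$. The second entry of the maximum is therefore eventually smaller than the first, and then $D_n=L_n$. □

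PROOF OF THEOREM 4.1. For each odd $n$ choose any distribution that maximizes $|\kappa(\mathbf X)|$, and let $\varepsilon$ be the sign of its cumulant. It suffices to show that this distribution is a cusp for all large $n$. Limits below are taken as $n\to\infty$.

By Lemma 2.1, $\varepsilon\kappa(\mathbf X)\ge M_n=(1-o(1))E_{n-1}$. For $i\in[n]$ put $T=[n]\setminus\{i\}$. Lemma 2.2 gives $\varepsilon\operatorname{Cov}(X_i,V_T)\ge1-o(1)$ and $\|V_T\|\le1$. Hence, uniformly in $i$,
$$\mathbb EX_i\to0,\qquad\|V_T-\varepsilon X_i\|\to0.\tag{A.4}$$

The indices $j,k,l$ and $j_1,j_2,\dots$ will denote a fixed number of distinct elements of $T$, drawn uniformly at random. Write $f\approx g$ if the average of $\|f-g\|^2$ over these indices tends to 0, uniformly in $i$.

*Step 1: removing indices.* If $V=\sum p(B)v_B$ is a convex combination of vectors in the unit ball, then
$$\sum p(B)\|v_B-V\|^2\le1-\|V\|^2.$$
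Apply this to the expansion (2.2) of $V_{T\setminus S}$, where $S$ has fixed size. For $b=1$ or $3$, the sets $B$ of size $b$ have equal weights, whose total tends to $|t_b|(\pi/2)^b/b!>0$. Since $\sigma X_B$ is an isometry inverse to $X_B\sigma$,
$$\operatorname*{ave}_{|B|=b}\big\|V_{T\setminus(S\cup B)}-\operatorname{sgn}(t_b)\,\sigma X_BV_{T\setminus S}\big\|^2=O\big(1-\|V_{T\setminus S}\|^2\big).$$
Start from (A.4) and use the case $b=1$ repeatedly. For each fixed $s$ this gives
$$V_{T\setminus\{j_1,\dots,j_s\}}\approx\varepsilon\,\sigma X_{j_s}\cdots\sigma X_{j_1}X_i .\tag{A.5}$$
The iteration is valid because the right side has norm 1 at each stage. The case $b=3$, $S=\varnothing$ gives
$$V_{T\setminus\{j,k,l\}}\approx-\varepsilon\,\sigma X_lX_kX_jX_i.\tag{A.6}$$

*Step 2: the variables nearly coincide.* Compare (A.6) with (A.5) for $s=3$, and put $u=X_iX_j$. Cancelling $\sigma X_l$ and applying $\sigma$ gives $X_k\sigma u+\sigma X_ku\approx0$. Write $\lambda_{ij}=\mathbb EX_iX_j$ and $\lambda_{ijk}=\mathbb EX_iX_jX_k$. After multiplication by $X_k/2$, the last relation becomes
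$$X_iX_j\approx\lambda_{ij}+\lambda_{ijk}X_k.$$
Take squared norms, and then inner products with $X_j$ and with $X_l$. As all means tend to zero,
$$\lambda_{ij}^2+\lambda_{ijk}^2\approx1,\qquad\lambda_{ijk}\lambda_{jk}\approx0,\qquad\lambda_{ijl}\approx\lambda_{ijk}\lambda_{kl}.$$
The random indices are exchangeable, so the first relation gives $\lambda_{ijk}^2\approx1-\lambda_{ik}^2\approx\lambda_{ikl}^2$. The other two then give $\lambda_{ijl}^2\approx\lambda_{ikl}^2\lambda_{kl}^2\approx0$. Therefore $\lambda_{ij}^2\approx1$.

Thus the average over $j$ of $\min_\pm\|X_i\pm X_j\|$ tends to 0 uniformly in $i$. By the triangle inequality, so does $\min_\pm\|X_i\pm X_1\|$. Changing the signs of some variables, we may assume that
$$\max_i\|X_i-H\|\to0,\qquad H=X_1.$$
The new distribution is again a maximizer, so (A.4) and (A.5) hold for it, with its own sign $\varepsilon$.

Up to $o(1)$ in norm, the isometry $\sigma H$ maps $H\mapsto-1\mapsto-H\mapsto1\mapsto H$. Hence (A.5) yields
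$$-\varepsilon\,\mathbb EV_{T\setminus\{j_1,\dots,j_s\}}\approx\sin(s\pi/2).\tag{A.7}$$

*Step 3: the effect of an added point mass.* For $x\in[-1,1]^n$ let
$$A(x)=\partial_{[n]}\big(e^{z\cdot x}/Z\big).$$
This is a multivariate Appell polynomial [Giraitis and Surgailis (1986)]. It is affine in each coordinate, and $\mathbb EA(\mathbf X)=0$.

If the distribution is mixed with a point mass of weight $t$ at a vertex $x$, the derivative of the cumulant at $t=0$ is $A(x)$. By maximality, $\varepsilon A\le0$ at every vertex. As $\mathbb EA(\mathbf X)=0$, *every point of the support maximizes $\varepsilon A$ over the vertices of the cube.*

Write $x_S=\prod_{j\in S}x_j$ and $\bar x=n^{-1}\sum x_j$. By Lemma 2.2(i),
$$\frac{\varepsilon}{E_{n-1}}\frac{\partial A}{\partial x_i}=\sum_{s=0}^{n-1}\binom{n-1}s\frac{E_{n-1-s}}{E_{n-1}}\operatorname*{ave}_{S\subseteq T,\ |S|=s}\big(-\varepsilon\,\mathbb EV_{T\setminus S}\big)x_S .$$
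By (2.1), the coefficient in front of the average tends to $(\pi/2)^s/s!$ and is bounded by an absolute constant times that number. Each average is at most 1 in modulus. For fixed $s$, (A.7) shows that it equals $\sin(s\pi/2)\,\bar x^s+o(1)$. Dominated convergence gives
$$\varepsilon\,\frac{\partial A}{\partial x_i}=E_{n-1}\big\{\sin(\pi\bar x/2)+o(1)\big\},\tag{A.8}$$
uniformly in $i$ and in $x\in[-1,1]^n$.

*Step 4: the support.* Integrating (A.8) along the segment from 0 to $x$ gives, uniformly in $x$,
$$\varepsilon\{A(x)-A(0)\}=\frac{2nE_{n-1}}{\pi}\big\{1-\cos(\pi\bar x/2)+o(1)\big\}.$$
Comparison with the vertex $(1,\dots,1)$ shows that, for large $n$, every point $x$ of the support has $|\bar x|\ge1/2$. By (A.8), each $\varepsilon\,\partial A/\partial x_i$ at such a point is nonzero and has the sign of $\bar x$. If some $x_i$ had the opposite sign, reversing it would increase $\varepsilon A$, which is impossible. So the support lies in $\{\pm(1,\dots,1)\}$, and the distribution is a cusp. □

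## REFERENCES

ALLMAN, E. S., RHODES, J. A. and TAYLOR, A. (2014). A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM J. Discrete Math.* **28** 736–755.

BRUNO, W. J., ROTA, G.-C. and TORNEY, D. C. (1999). Probability set functions. *Ann. Comb.* **3** 13–25.

CAMIA, F., JIANG, J. and NEWMAN, C. M. (2023). Monotonicity of Ursell functions in the Ising model. *Comm. Math. Phys.* **401** 2459–2482.

DUNEAU, M., IAGOLNITZER, D. and SOUILLARD, B. (1973). Decrease properties of truncated correlation functions and analyticity properties for classical lattices and continuous systems. *Comm. Math. Phys.* **31** 191–208.

FÉRAY, V. (2018). Weighted dependency graphs. *Electron. J. Probab.* **23** Paper 93.

GIRAITIS, L. and SURGAILIS, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics* 21–71. Birkhäuser, Boston.

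SAULIS, L. and STATULEVIČIUS, V. A. (1991). *Limit Theorems for Large Deviations.* Kluwer, Dordrecht.

SETTIMI, R. and SMITH, J. Q. (2000). Geometry, moments and conditional independence trees with hidden variables. *Ann. Statist.* **28** 1179–1205.

SHLOSMAN, S. B. (1986). Signs of the Ising model Ursell functions. *Comm. Math. Phys.* **102** 679–686.

STANLEY, R. P. (2010). A survey of alternating permutations. *Contemp. Math.* **531** 165–196.

STURMFELS, B. and ZWIERNIK, P. (2013). Binary cumulant varieties. *Ann. Comb.* **17** 229–250.

ZHANG, J. (2025). Explicit universal bounds for cumulants via moments. arXiv:2510.05739.

ZWIERNIK, P. and SMITH, J. Q. (2011). Implicit inequality constraints in a binary tree model. *Electron. J. Stat.* **5** 1276–1312.

ZWIERNIK, P. and SMITH, J. Q. (2012). Tree cumulants and the geometry of binary tree models. *Bernoulli* **18** 290–321.
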